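# On the Number of Probabilistic Independence Relations

Claude

*Autonomous unpublished manuscript*

**Abstract**

Independence relations are usually stored through a basis of triplets, and much work has gone into making such bases small. How concise any representation can be depends on how many relations there are. In this paper we show that the distributions of $n$ finite-valued variables, with no bound on their numbers of values, induce $(\kappa-o(1))^{2^n}$ different independence relations, where $\kappa=(2^{1/4}+1)/(2^{1/4}-1)\approx 11.57$. An optimal representation thus takes about $3.53$ bits per subset of the variables. The upper bound follows from minimum elementary-triplet bases. The lower bound rests on a realisation theorem: on certain sparse sets of elementary triplets, the non-negative second differences of any integer-valued set function are the conditional mutual informations of a distribution. The distributions obtained are linear over the field with two elements. Linear, probabilistic and structural independence relations therefore have the same growth constant.

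**Keywords:** Independence relations, Elementary triplets, Basis representation, Imsets, Asymptotic enumeration.

## 1. Introduction

Conditional independence is what makes large probabilistic models manageable. The *independence relation* of a distribution is the set of all triplets $\langle \mathbf A,\mathbf B\mid \mathbf C\rangle$ such that the sets of variables $\mathbf A$ and $\mathbf B$ are independent given $\mathbf C$. Since this set can be exponentially large, it is commonly stored through a *basis* from which the other triplets follow.

Studený [16] proposed bases of dominant triplets, and Peña [13] proposed the use of elementary triplets. Bolt and van der Gaag [2] observed that the elementary triplets of a relation can be redundant, and began the study of elementary-triplet bases of minimum size. They later compressed such bases further by means of posets [3]. These studies raise the question of how far compression can go. The answer, for all forms of representation at once, is the logarithm of the number $p_n$ of independence relations of distributions over $n$ variables.

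It is known that $p_3=22$ and $p_4=18\,478$ [12, 18], and that $p_n$ is at least $2^{2^{\Omega(n)}}$ [17]. Every probabilistic relation corresponds to a face of the cone of supermodular functions [17], and describing a face by independent facets gives $p_n\le n^{O(2^n)}$. For the extreme rays of this cone, Loho, Padrol and Poullot [10], improving on Haiman and Yao [4], obtained the bounds $2^{2^{n-2}}$ and $n^{2^n}$ for large $n$. Boege and Kahle [1] constructed $2^{\Omega(n2^n)}$ gaussoids, which are semi-graphoids but need not be probabilistic. To the best of our knowledge, the published literature leaves even the order of magnitude of $\log p_n$ open.

The main obstacle to a precise count is that probabilistic relations have no usable characterisation. They admit no finite axiomatisation [15], their implication problem is undecidable [7, 9], and already for four variables some faces of the supermodular cone are not probabilistic [12].

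In this paper we prove that, for finite-valued variables with unrestricted numbers of values,
$$\lim_{n\to\infty}p_n^{1/2^n}=\kappa=\frac{2^{1/4}+1}{2^{1/4}-1}=11.5704\ldots$$
The same limit holds for the faces of the supermodular cone, and for the relations of distributions that are linear over $\mathbb F_2$. All properties of probabilistic independence that go beyond the Shannon inequalities thus together reduce the count by a factor of only $2^{o(2^n)}$.

The paper is organised as follows. Section 2 fixes notation and states the result. In Section 3 we derive the upper bound from minimum bases. Section 4 proves the realisation theorem, which is used in Section 5 for the lower bound. Section 6 lists some remaining questions.

## 2. Preliminaries

Let $\mathbf V$ be a set of $n$ random variables, each with finitely many values. An *elementary triplet* is a statement $\theta=\langle A,B\mid\mathbf C\rangle$ with distinct $A,B\in\mathbf V$ and $\mathbf C\subseteq\mathbf V\setminus\{A,B\}$; the order of $A$ and $B$ is ignored. A semi-graphoid, and in particular the relation of a distribution, is determined by its elementary triplets [11]. We therefore identify a relation with its set of elementary triplets, and all triplets below are elementary.

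The *corners* of $\theta$ are the sets $\mathbf C$, $\mathbf C\cup\{A,B\}$, $\mathbf C\cup\{A\}$ and $\mathbf C\cup\{B\}$. Its *imset* $u_\theta$ [17] is the vector, indexed by the subsets of $\mathbf V$, with entry $1$ at the first two corners, $-1$ at the other two, and $0$ elsewhere. A set function $f$ is *supermodular* if $u_\theta\cdot f\ge0$ for all $\theta$.

If $H$ is the entropy function of a distribution, measured in bits, then $I(\theta)=-u_\theta\cdot H$ is the conditional mutual information of $\theta$. It is non-negative, and it is zero exactly if $\theta$ holds.

**Definition 1** *A set of triplets is* structural *if it equals $\{\theta\mid u_\theta\cdot f=0\}$ for a supermodular $f$, and* probabilistic *if it equals $\{\theta\mid I(\theta)=0\}$ for a distribution. A distribution, and its relation, are* linear *if all variables are vector-valued linear functions of one uniformly distributed vector over $\mathbb F_2$.*

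Writing $\ell_n,p_n,s_n$ for the numbers of linear, probabilistic and structural relations over $n$ variables, we have $\ell_n\le p_n\le s_n$. Our main result is the following.

**Theorem 2** *For every $n$ we have $s_n\le\kappa^{2^n}$. Moreover, $\ell_n^{1/2^n}$, $p_n^{1/2^n}$ and $s_n^{1/2^n}$ all converge to $\kappa$.*

Throughout, $N=2^n$, $q=2^{-1/4}$, and $\|v\|$ is the sum of the absolute values of the entries of $v$. We note that
$$\sum_{j\in\mathbb Z}q^{|j|}=\kappa\qquad\text{and}\qquad\sum_{j\ge1}q^{4j}=1.\tag{1}$$

## 3. An Upper Bound from Minimum Bases

We use bases as in [2], with structural implication in place of the semi-graphoid axioms. A *basis* of a structural relation $J$ thus is a set $K\subseteq J$ such that every structural relation containing $K$ contains $J$. We fix a basis $K_J$ of minimum size for each $J$.

**Lemma 3** *The imsets of $K_J$ are linearly independent. A vector $v=\sum_{\theta\in K_J}m_\theta u_\theta$ with positive coefficients determines both $J$ and these coefficients.*

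**Proof** Suppose that the imset of some $\theta\in K_J$ is a linear combination of the others. Every structural relation containing the other triplets then contains $\theta$, which contradicts minimality.

Now suppose that $v$ also arises from a relation $J'$, defined by the supermodular function $f'$. Then $v\cdot f'=0$. As all terms $m_\theta\,u_\theta\cdot f'$ are non-negative, they all vanish. Hence $K_J\subseteq J'$ and $J\subseteq J'$, and by symmetry $J=J'$. The coefficients are unique by linear independence. ∎

**Proposition 4** *There are at most $\kappa^{N}$ structural relations over $n$ variables.*

**Proof** Let the coefficients in Lemma 3 range over the positive integers. Since $\|v\|\le4\sum_\theta m_\theta$, the vectors obtained from a single relation have, by (1), total weight $\sum q^{\|v\|}\ge1$. Different relations give different vectors, and all of $\mathbb Z^N$ has weight $\kappa^N$. ∎

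For this bound to be sharp, a typical integer vector should decompose almost entirely, and without cancellation, into the imsets of a basis. The resulting triplet sets must moreover be distinguishable by distributions. We address the second requirement first.

## 4. Distributions with Prescribed Triplets

Let $D$ be a finite set of *directions*, and let $\mathbf V=\{A_r,B_r\mid r\in D\}$. We write a subset of $\mathbf V$ as a pair $(x,y)$ of subsets of $D$, listing its $A$-variables and its $B$-variables. Adding and removing an element are denoted by $x+r$ and $x-r$.

An *$r$-edge* is a pair $(x,x+r)$ with $r\notin x$; it has *lower end* $x$ and *upper end* $x+r$. For sets of edges $P$ and $Q$, let $P_r$ and $Q_r$ be the sets of lower ends of their $r$-edges, and let
$$\Theta(P,Q)=\{\langle A_r,B_r\mid (x,y)\rangle\ :\ r\in D,\ x\in P_r,\ y\in Q_r\}.$$
Further, $D_x$ is the set of directions of the edges of $P$ that have $x$ as an end.

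**Definition 5** *The pair $(P,Q)$ is* admissible *if it has the following properties.*

*A1: The sizes of the lower ends of $P$ all have the same parity.*

*A2: Let $x\in P_r\cap P_c$ with $r\ne c$. If $d\in x$ is the direction of an edge of $P$ with upper end $x+r$ or $x+c$, then $x+c-d\notin P_r$.*

*A3: The sizes $0,\ldots,|D|$ can be split into intervals, called* bands, *such that each edge of $Q$ lies within a band and, for each $r$, the members of $Q_r$ within a band have equal size.*

*A4: Let $a,b,c\in D_x$ for some $x$, with $b\neq a$ and $c\ne a$. Suppose that $s\in Q_a\cap Q_c$, $d\in s$ and $s+c-d\in Q_a$. If $b=d$ or $s\in Q_b$, then $s+a-d\notin Q_b$. The same holds when $Q$ is replaced by the edge set obtained by complementing all its ends in $D$.*

**Theorem 6** *Let $(P,Q)$ be admissible. Let $f$ be an integer-valued set function with $u_\theta\cdot f\ge0$ for all $\theta\in\Theta(P,Q)$. Then there is a linear distribution with $I(\theta)=u_\theta\cdot f$ for all $\theta\in\Theta(P,Q)$.*

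Nothing is assumed or claimed about the other triplets. Some restriction on $P$ and $Q$ is necessary, as the following example shows.

**Example 1** *Let $D=\{1,2\}$, let $P$ and $Q$ contain all edges, and let $f$ be the indicator of the single set $\{A_1,B_1\}$. Then $u_\theta\cdot f$ equals $1$ for $\langle A_1,B_1\mid\varnothing\rangle$ and $\langle A_2,B_2\mid\{A_1,B_1\}\rangle$, and $0$ for the other six triplets of $\Theta(P,Q)$. These values violate Ingleton's inequality [5],*
$$I(A_1;B_1)\le I(A_1;B_1\mid A_2)+I(A_1;B_1\mid B_2)+I(A_2;B_2),$$
*which holds for all linear distributions.* □

To prove Theorem 6, we represent each function $f(x,\cdot)$ by a formal combination of linear codes (Lemmas 7 and 8). We then pass to actual codes, connected by maps along the edges of $P$ (Lemma 9), and place these in a common space (Lemma 10). In these four lemmas we assume that $Q$ lies in a single band, so that all members of any $Q_r$ have the same size.

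All vector spaces are finite-dimensional over $\mathbb F_2$. A *code* consists of spaces $X_r$, $r\in D$, and a subspace $C\subseteq\bigoplus_rX_r$ of *words*. For $z\in Q_r$, let $\pi_r(C,z)\subseteq X_r$ consist of the $r$-coordinates of the words that vanish outside $z+r$. The *$r$-profile* $\Pi_r(C)$ is the isomorphism class of the space $X_r$ together with its subspaces $\pi_r(C,z)$, $z\in Q_r$.

Profiles are added by taking direct sums. By the Krull–Schmidt theorem for finite-dimensional modules [8], this addition is cancellative, so profiles embed in an abelian group. A *virtual code* is a formal integer combination of codes, and we extend $\Pi_r$ linearly to virtual codes.

For $S\subseteq Q_r$, let $[S]$ be the one-dimensional profile whose subspace at $z$ is non-zero exactly if $z\in S$. We write $e(z)=[\{z\}]-[\varnothing]$.

For $s\subseteq t\subseteq D$ and $i\in\{0,1\}$, we define the code $G^i(s,t)$ as follows. Its words have a common bit $h$ at all $r\in s$, a bit $\alpha_r$ at each $r\notin t$, and nothing at $r\in t\setminus s$, subject to $\sum_{r\notin t}\alpha_r=ih$. Let $\gamma(s,t)=G^0(s,t)-G^1(s,t)$. With $z$ ranging over $Q_r$, the definition gives
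$$\Pi_r(\gamma(s,t))=\begin{cases}[\{z: s\subseteq z+r\}]-[\{z: s\subseteq z+r\not\subseteq t\}]&\text{if } r\in s,\\ [\{z: z\not\subseteq t\}]-[\{z: z\not\subseteq t\text{ or }s\subseteq z\}]&\text{if } r\notin t,\\ 0&\text{if } r\in t\setminus s.\end{cases}\tag{2}$$
In particular, this profile is zero unless an $r$-edge of $Q$ has an end $y$ with $s\subseteq y\subseteq t$. Moreover, $\Pi_r(\gamma(z+r,z+r))=e(z)$ for $z\in Q_r$.

**Lemma 7** *Let $a,c\in D_x$ be distinct and let $(s,t)$ be a $c$-edge of $Q$. There is a virtual code $\mu$ with $\Pi_b(\mu)=0$ for all $b\in D_x\setminus\{a\}$ and*
$$\Pi_a(\mu)=\Pi_a\big(\gamma(s,t)-\gamma(s,s)-\gamma(t,t)\big).$$

**Proof** At most one of $s,t$ is an end of an $a$-edge of $Q$, since the members of $Q_a$ have equal size. By (2), the right-hand side is zero if neither is an end, if $s$ is an upper end, or if $t$ is a lower end. We then take $\mu=0$. Two cases remain.

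*Case 1: $s\in Q_a$.* Here $\Pi_a(\gamma(t,t))=0$. Let $F=\{d\in s\mid t-d\in Q_a\}$. For $i\in\{0,1\}$ we define a code $\hat G^i$ from bits $h$, $g$, $\alpha_r$ $(r\notin s)$ and $\beta_r$ $(r\notin t)$, subject to
$$\alpha_a=\beta_a,\qquad\sum_{r\notin s}\alpha_r=ih,\qquad\sum_{r\notin t}\beta_r=g.$$
The $r$-coordinate of a word is $h$ for $r\in s\setminus F$, the pair $(h,g)$ for $r\in F$, the bit $\alpha_r$ for $r\in\{a,c\}$, and the pair $(\alpha_r,\beta_r)$ otherwise.

Let $\hat\gamma=\hat G^0-\hat G^1$. We show that $\hat\gamma$ has the $a$-profile of $\gamma(s,t)$, and the $b$-profile of $\gamma(s,s)$ for every other $b\in D_x$. Then $\mu=\hat\gamma-\gamma(s,s)$ is as required.

*Direction $a$.* Let $z\in Q_a$. If $z\not\subseteq t$, then both codes have a word with $\alpha_a=1$ that vanishes outside $z+a$. If $z=s$, only $\hat G^1$ has such a word. Otherwise $z=t-d$ with $d\in F$, which forces $g=0$ and hence $\alpha_a=0$. This agrees with (2) for $\gamma(s,t)$.

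*Directions $b\in s$.* Let $z\in Q_b$, and consider the words vanishing outside $w=z+b$. In $\hat G^0$ the value $h=1$ is possible exactly if $s\subseteq w$. In $\hat G^1$ it is possible exactly if $s\subsetneq w$; for $w=s+a$ we take $\alpha_a=g=1$. This settles the case $b\notin F$.

For $b\in F$, property A4 with $d=b$ gives $w\ne s+a$. If $s\not\subseteq w$, then $h=0$ and the two codes have the same words. If $w=s$, then $g=0$. In the remaining case $w$ contains some $r\notin s+a$, and $\alpha_r$ can be chosen to satisfy the equation for $h$. In all cases the possible values of $g$ depend on neither $h$ nor $i$. Both profiles therefore split into an $h$-part, which is that of $G^i(s,s)$, and a common $g$-part, which cancels.

*Directions $b\notin s+a$.* Let $z\in Q_b$, and consider the words vanishing outside $z+b$. For $b=c$, references to $\beta_b$ are to be ignored. There are four possibilities.

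1. If $z\not\subseteq s+a$, then $\alpha_b$ is arbitrary, and the possible values of $\beta_b$ depend on neither $\alpha_b$ nor $i$.
2. If $z\subseteq s$, then $\alpha_a=0$ and the two sum equations are separate. The value $\alpha_b=1$ is possible exactly if $i=1$ and $z=s$.
3. If $a\in z\subseteq s+a$ and $F\subseteq z$, then $\alpha_b$ and $\beta_b$ are arbitrary.
4. If $a\in z\subseteq s+a$ and $F\not\subseteq z$, then $h=0$ and the two codes have the same words.

If $s\notin Q_b$, the two profiles thus coincide, and $\Pi_b(\hat\gamma)=0=\Pi_b(\gamma(s,s))$. If $s\in Q_b$, then $|z|=|s|$. The fourth possibility would then mean that $z=s+a-d$ with $d\in F$, which A4 excludes. Both profiles therefore split into an $\alpha_b$-part, which is that of $G^i(s,s)$, and a common $\beta_b$-part.

*Case 2: $t$ is the upper end of an $a$-edge of $Q$.* We use duality. For any code $C$, the orthogonal complement of $\pi_r(C,z)$ consists of the $r$-coordinates of the words of $C^\perp$ that vanish on $z$. Replacing all codes by their orthogonal complements, and all sets by their complements, therefore preserves identities between profiles. Since $G^i(s,t)^\perp=G^i(D\setminus t,D\setminus s)$, this turns Case 2 into Case 1 for the complemented edge set, to which A4 also applies. ∎

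**Lemma 8** *For every $x$ there is a virtual code $\sigma_x$ such that, for all $r\in D_x$,*
$$\Pi_r(\sigma_x)=\sum_{z\in Q_r}\big(f(x,z+r)-f(x,z)\big)\,e(z).$$

**Proof** Let $(s,t)$ be a $c$-edge of $Q$ with $c\in D_x$. From $\gamma(s,t)-\gamma(s,s)-\gamma(t,t)$ we subtract the virtual codes of Lemma 7 for all $a\in D_x\setminus\{c\}$, and we call the result $\nu(s,t)$. Its profiles in the directions of $D_x\setminus\{c\}$ are zero. By (2), its $c$-profile is $-\Pi_c(\gamma(s,s))-e(s)$. Hence
$$\sigma_x=\sum_yf(x,y)\,\gamma(y,y)+\sum_{(s,t)}f(x,s)\,\nu(s,t)$$
has the stated profiles, where the second sum is over the edges of $Q$ with a direction in $D_x$. ∎

An *$r$-map* from one code to another consists of linear maps between their coordinate spaces, one for each direction. Together these maps must send words to words, and the map in direction $r$ must be injective.

**Lemma 9** *There are codes $C_x$, $x\subseteq D$, with the following properties for all $r$ and all $x\in P_r$. There is an $r$-map from $C_x$ to $C_{x+r}$, and for every $z\in Q_r$ the triplet $\theta=\langle A_r,B_r\mid(x,z)\rangle$ satisfies*
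$$\dim\pi_r(C_{x+r},z)-\dim\pi_r(C_x,z)=u_\theta\cdot f.\tag{3}$$

**Proof** We add one and the same sufficiently large sum of codes to all $\sigma_x$, so that their coefficients become non-negative. Taking direct sums gives actual codes $E_x$.

Let $x\in P_r$, and write $m_z\geq 0$ for the right-hand side of (3). By Lemma 8 and cancellation, there is an isomorphism of profiles
$$\Pi_r(E_x)+\sum_z m_z[\{z\}]\ \cong\ \Pi_r(E_{x+r})+\sum_zm_z[\varnothing].$$
The codes $E_x$ therefore satisfy (3). The isomorphism also gives an injective linear map $\iota$ on $\sum_z\pi_r(E_x,z)$ that sends each $\pi_r(E_x,z)$ into $\pi_r(E_{x+r},z)$.

For any code $E$ we define an auxiliary code $E^{(r)}$. A word is given by a choice of $h_z\in\pi_r(E,z)$ for all $z\in Q_r$. Its $r$-coordinate is $\sum_zh_z$, taken in the space $\sum_z\pi_r(E,z)$. For $c\ne r$, its $c$-coordinate is the tuple of all $h_z$ with $c\in z$. As no member of $Q_r$ contains another, $\pi_r(E^{(r)},z)=\pi_r(E,z)$.

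There is an $r$-map from $E_x^{(r)}$ to $E_{x+r}$. To obtain it, choose for each $z$ a linear map $L_z$ that sends $h_z$ to a word of $E_{x+r}$ which vanishes outside $z+r$ and has $r$-coordinate $\iota(h_z)$. In direction $r$ we use $\iota$. In a direction $c\neq r$ we use the $c$-coordinate of $\sum_{z\ni c}L_z(h_z)$. The same construction, with the inclusion in place of $\iota$, gives an $r$-map from $E^{(r)}$ to $E$ for every code $E$.

Now let $S=\bigoplus_wE_w$ and $S^{(r)}=\bigoplus_wE_w^{(r)}$, with $w$ ranging over all subsets of $D$, and define
$$C_x=E_x\oplus\bigoplus_{r\in x}S\oplus\bigoplus_{r\notin x}S^{(r)}.$$
Passing from $x$ to $x+r$ replaces $E_x\oplus S^{(r)}$ by $E_{x+r}\oplus S$, so (3) still holds.

For the $r$-map, we send $E_x$ identically to its copy in $S$, and the summand $E_x^{(r)}$ of $S^{(r)}$ to $E_{x+r}$. Every other summand $E_w^{(r)}$ of $S^{(r)}$ is sent to the summand $E_w$ of $S$. On all remaining summands we use the identity. ∎

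The maps of Lemma 9 need not be compatible around the cycles of $P$. The next lemma shows that A1 and A2 make such compatibility unnecessary.

**Lemma 10** *There are subspaces $W_x$ and $U_y$ of a common space, increasing in $x$ and in $y$, such that $\hat f(x,y)=\dim(W_x\cap U_y)$ satisfies $u_\theta\cdot\hat f=u_\theta\cdot f$ for all $\theta\in\Theta(P,Q)$.*

**Proof** Call a set *low* if its size has the parity from A1, and *high* otherwise. A *layer* consists of the low sets of some size $j$ and the high sets of size $j+1$; the first and last layers may contain sets of only one size.

We write $x\prec w$ if $x$ is low and $w=x+c$ for some $c$. For such a pair, let $\varphi^{x,w}$ be the $c$-map of Lemma 9 if $(x,w)\in P$, and the zero map otherwise. Let $X_{x,r}$ be the coordinate spaces of $C_x$, and let $Z_r=\bigoplus_xX_{x,r}$. For high $w$ and low $x$, we define subspaces of $Z_r$ by
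$$R_r(w)=\operatorname{span}\{h-\varphi_r^{x',w}(h)\mid x'\prec w,\ h\in X_{x',r}\},$$
$$M_r(x)=\begin{cases}R_r(x+r)&\text{if }x\in P_r,\\0&\text{otherwise,}\end{cases}\qquad M_r(w)=R_r(w)+\sum_{x'\prec w}M_r(x').$$
If $r\in w$, then $M_r(w)=R_r(w)$. In particular,
$$M_r(x)=M_r(x+r)\quad\text{for all }x\in P_r.\tag{4}$$

We claim that
$$M_r(x)\cap X_{x,r}=0\quad\text{for all sets $x$ and all }r.\tag{5}$$
For high $w$, let $\psi_w:Z_r\to X_{w,r}$ be the identity on $X_{w,r}$, equal to $\varphi_r^{x,w}$ on $X_{x,r}$ for $x\prec w$, and zero elsewhere. This map vanishes on $R_r(w)$, which proves (5) for high sets containing $r$. It also proves (5) for low sets, since $\psi_{x+r}$ is injective on $X_{x,r}$ if $x\in P_r$.

Now let $w$ be high with $r\notin w$. Suppose first that no $x\in P_r$ has $(x,w)\in P$. Then $\psi_w$ also vanishes on every $R_r(x+r)$ with $x\prec w$ and $x\in P_r$, and (5) follows.

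Otherwise there is such an $x=w-c$, and it is unique by A2. Since $\varphi_r^{x,x+r}$ is injective, there is a linear map $\chi$ with $\chi\circ\varphi_r^{x,x+r}=\varphi_r^{x,w}$. Let $\psi$ agree with $\psi_w$ on the summands of sets not containing $r$, and with $\chi\circ\psi_{x+r}$ on the others. Then $\psi$ is the identity on $X_{w,r}$ and vanishes on $R_r(w)$ and on $R_r(x+r)$.

Consider any other $x'=w-d$ in $P_r$. By A2, neither $(x',w)$ nor $(x+r-d,\,x+r)$ is in $P$. The set $x+r-d$ is the only one directly below both $x+r$ and $x'+r$. Hence $\psi$ is zero on the summands of $x'+r$ and of all sets directly below it, and so on $R_r(x'+r)$. Thus $\psi$ vanishes on $M_r(w)$, which proves (5).

Let $M_r^+(x)$ be the sum of $M_r(x)$ and all spaces $X_{x',r}$ with $x'$ in a layer below that of $x$. Properties (4) and (5) also hold for $M_r^+$. Within $\bigoplus_rZ_r$ we put
$$W_x=C_x+\bigoplus_rM_r^+(x),\qquad U_y=\bigoplus_{r\in y}Z_r.$$
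The spaces $W_x$ clearly increase from one layer to the next. They also increase within a layer, because for $x\prec w$ a word of $C_x$ differs from its image in $C_w$ by an element of $\bigoplus_rR_r(w)$.

By (5), $W_x\cap U_y$ is the direct sum of the space of words of $C_x$ vanishing outside $y$ and the spaces $M_r^+(x)$, $r\in y$. For $z\in Q_r$ we thus have
$$\hat f(x,z+r)-\hat f(x,z)=\dim\pi_r(C_x,z)+\dim M_r^+(x).$$
The lemma now follows from (3) and (4). ∎

**Proof of Theorem 6** We apply Lemma 10 to the edges of $Q$ in each band separately. We then replace $U_y$ by the zero space if $|y|$ is below the band, and by the whole space if $|y|$ is above it. The family remains increasing, and it now contributes zero to the triplets of the other bands. The direct sum over all bands thus gives families $W_x,U_y$ as in Lemma 10 for the whole of $Q$.

We turn these families into variables by the secret-sharing construction of Ito, Saito and Nishizeki [6]. Let $\omega$ be a uniformly random linear functional that vanishes on $W_\varnothing+U_\varnothing$. For each non-empty $w\subseteq D$, write the restriction of $\omega$ to $W_w$ as a sum of $|w|$ shares, uniformly random subject to this condition, and give one share to each $A_r$ with $r\in w$. Do the same for $U_w$ and the variables $B_r$, using fresh randomness each time. The resulting distribution is linear.

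Any $|w|-1$ of the shares for $w$ are uniform and independent of $\omega$, while all $|w|$ shares reveal their sum. The entropy of $(x,y)$ is therefore $\dim(W_x+U_y)$ plus a function of $x$ plus a function of $y$. Equivalently, it is $-\hat f(x,y)$ plus two such functions. These functions are orthogonal to the imsets of $\Theta(P,Q)$, so $I(\theta)=u_\theta\cdot\hat f=u_\theta\cdot f$. ∎

## 5. A Matching Lower Bound

We now construct many functions to which Theorem 6 applies. Suppose that each direction has a *rank* in $\{1,\ldots,k\}$, which is inherited by the triplets $\langle A_r,B_r\mid\cdot\,\rangle$. A set $\Theta$ of such triplets is *ranked* if no two of its triplets of equal rank share a corner.

For a ranked set $\Theta$, we decompose a vector $v\in\mathbb Z^N$ greedily. We start with the residual $\rho_0=v$. In round $i=1,\ldots,k$, each $\theta\in\Theta$ of rank $i$ receives the coefficient
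$$m_\theta=\max\Big(0,\ \min_{X\text{ corner of }\theta}u_\theta(X)\,\rho_{i-1}(X)\Big),$$
and $\rho_i$ is obtained from $\rho_{i-1}$ by subtracting all these $m_\theta u_\theta$. Entries only move towards zero, so
$$v=\sum_\theta m_\theta u_\theta+\rho_k,\qquad\|v\|=4\sum_\theta m_\theta+\|\rho_k\|.\tag{6}$$
Let $T(v)=\{\theta\in\Theta\mid m_\theta>0\}$.

**Lemma 11** *For every $v$ there is an integer-valued $f$ with $u_\theta\cdot f\ge0$ for all $\theta\in\Theta$, where equality holds exactly for $\theta\in T(v)$.*

**Proof** Let $\varepsilon_i=8^{-i}$. A triplet of rank $i$ *exhausts* its corner $X$ if $\rho_{i-1}(X)\ne0=\rho_i(X)$. Every triplet of $T(v)$ exhausts at least one corner.

We put $\delta(X)=0$ for all sets that are never exhausted, and treat the triplets of $T(v)$ by decreasing rank. For a triplet of rank $i$, the corners that it does not exhaust already have values, which are at most $\varepsilon_{i+1}$. We give its exhausted corners a common value such that its four values sum to $\varepsilon_i$. This value is at most $\varepsilon_i$ and at least $(\varepsilon_i-3\varepsilon_{i+1})/4>\varepsilon_{i+1}$.

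Let $f_1(X)=\operatorname{sgn}(v(X))\,(1-\delta(X))$, and let $\theta\in\Theta$ have rank $i$. If $\theta\in T(v)$, then $u_\theta\cdot f_1=4-\varepsilon_i$. If $\theta\notin T(v)$, there are two cases.

- Some corner has $u_\theta(X)v(X)\le0$. Then $u_\theta\cdot f_1\le3$.
- All four signs agree. Then some corner was exhausted before round $i$ and has $\delta(X)>\varepsilon_i$.

In both cases $u_\theta\cdot f_1<4-\varepsilon_i$. A suitable positive multiple of the rational function
$$(x,y)\mapsto\sum_{r\in x\cap y}\big(4-\varepsilon_{\operatorname{rank}(r)}\big)-f_1(x,y)$$
is therefore as required. ∎

From now on, $v$ is random, with independent entries that take the value $j$ with probability $q^{|j|}/\kappa$. The next lemma provides a nearly admissible set on which little residual is left. Its proof compares a greedy packing with a branching process, a method due to Spencer [14].

**Lemma 12** *For every $\eta>0$ there are an arbitrarily large $D$, a ranked set $\Theta$ and an admissible pair $(P,Q)$ with $\Theta(P,Q)\subseteq\Theta$, such that $|\Theta\setminus\Theta(P,Q)|\le\eta N$ and the expected number of non-zero entries of $\rho_k$ is at most $\eta N$.*

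**Proof** We choose integers $\lambda,L,k,g$ in this order, each sufficiently large in terms of $\eta$ and the earlier ones. Let $p=2L\lambda/k$. All random choices below are independent.

*Construction.* Let $\Gamma$ be the union of $k$ uniformly random perfect matchings on the vertex set $\mathbb F_2^g$. The directions are the edges of $\Gamma$, and those of the $i$th matching have rank $i$. Let $\mathcal N(r)$ be the set of other directions that share a vertex with $r$.

For a uniformly random $\tau_0\in\mathbb F_2^g$, we define the *type* of $x\subseteq D$ as
$$\tau(x)=\tau_0+\sum_{\{j,j'\}\in x}(j+j').$$
If $\tau(x)$ is a vertex of $r$, then adding or removing $r$ moves the type to the other vertex of $r$.

We choose a uniformly random parity $\pi$. Let $P^*$ consist of all $r$-edges $(x,x+r)$ with $\tau(x)\in r$ and $|x|\equiv\pi\pmod2$.

For each $r$ we choose a uniformly random residue $l_r$ modulo $L$, and we *mark* each pair $(r,w)$ with $w\subseteq\mathcal N(r)$ with probability $p$. An $r$-edge $(y,y+r)$ is called marked if $(r,y\cap\mathcal N(r))$ is. Let $Q^*$ consist of all marked $r$-edges with $|y|\equiv l_r\pmod L$.

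Let $\Theta=\Theta(P^*,Q^*)$. This set is ranked, because each type lies on one direction of each rank. A given set is a corner of a triplet of a given rank with probability $p/(2L)=\lambda/k$. The expected size of $\Theta$ thus is $\lambda N/4$.

*Admissibility.* We obtain $(P,Q)$ by deleting edges from $(P^*,Q^*)$. Property A1 already holds.

For A2, we expose a ball of fixed radius in $\Gamma$ vertex by vertex. As $g\to\infty$, with probability tending to $1$ it is a tree with affinely independent vertices. We delete from $P^*$ all directions $r$ for which the ball of radius $2$ around $r$ is not of this kind. This removes an expected $o(N)$ triplets.

In the situation of A2, write $r=\{j_0,j_1\}$ and $c=\{j_0,j_2\}$, where $j_0=\tau(x)$. Then $d=\{j_1,j_3\}$ or $d=\{j_2,j_3\}$, with $j_0,\ldots,j_3$ affinely independent. The type of $x+c-d$ is $j_1+j_2+j_3$ or $j_3$, respectively. Neither is a vertex of $r$, so A2 holds.

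For A3, we choose a residue $l$ such that at most $|\Theta|/L$ triplets have $|y|\equiv l\pmod L$. We delete the edges of $Q^*$ whose lower end has such a size, and let the bands end at these sizes.

For A4, we delete the edge $(s,s+a)$ from $Q^*$ whenever the marked edges contain a configuration forbidden by A4 for this $s$ and $a$, with $b,c\in\mathcal N(a)$. We bound the probability of this event, given that $(s,s+a)$ is marked. There are at most $2k$ choices of $c$, each marked at $s$ with probability $p$. Fix such a $c$.

- All $d\notin\mathcal N(a)$ require the same further mark $(a,(s+c)\cap\mathcal N(a))$, which has probability $p$.
- Each of the at most $2k$ choices $d\in\mathcal N(a)$ requires a further mark in direction $a$. In addition it requires one more mark if $b\in\{c,d\}$. For the at most $2k$ other choices of $b$ it requires two more marks, which are distinct because $a\in\mathcal N(b)$.

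The probability is therefore at most
$$2kp\,\big(p+2kp\,(2p+2kp^2)\big)=O(1/k)$$
for fixed $\lambda$ and $L$. The complemented condition is treated in the same way. Deleting edges preserves each of A1–A4. The resulting pair is thus admissible, and the expected value of $|\Theta\setminus\Theta(P,Q)|/N$ is as small as we wish.

*The residual.* Let $X^0=(x^0,y^0)$ be a uniformly random subset of $\mathbf V$. We condition on $\Gamma$ and $\tau(x^0)$. Apart from an event of arbitrarily small probability, the ball of radius $k+1$ around $\tau(x^0)$ is a tree.

We trace the computation of $\rho_k(X^0)$ backwards, starting from a list that contains only $X^0$. In step $i=k,\ldots,1$, each entry $X$ of the list *inspects* the triplet that has $X$ as a corner and whose direction is the one of rank $i$ at the type of $X$. If this triplet is in $\Theta$, its other three corners join the list. A *collision* is a step in which two inspections find a mark.

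Two entries of the list descend from different corners of a triplet in some direction $r^*$. Later steps involve lower ranks only, so the entries keep differing in $A_{r^*}$ or $B_{r^*}$. In particular, all entries are distinct.

We claim that, as long as no collision has occurred in an earlier step, the inspections read different mark variables. Suppose that two entries as above inspect the same direction $r$. They cannot differ in $A_{r^*}$, as their types would then lie on opposite sides of $r^*$ in the tree. They therefore started from the same type $j$ and differ in $B_{r^*}$. If $j\in r$, then $r^*\in\mathcal N(r)$, and the variables read are different. If $j\notin r$, then both have crossed the first edge on the path from $j$ to $r$, and that was a collision. This proves the claim.

The following variables are jointly independent of $X^0$: the type $\tau(x^0)$, the residues $\pi-|x^0|$ and $l_r-|y^0|$, and the marks re-indexed by symmetric difference with $y^0$. We can therefore reveal $l_r-|y^0|$, and whether $r$ belongs to $x^0$ and to $y^0$, only when a mark in direction $r$ is found. In a step with a single mark, the triplet concerned is then in $\Theta$ with probability $1/(2L)$. Given that it is, the sign $u_\theta(X)$ is uniformly random.

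Up to the first collision, the exploration thus agrees with a branching process. In each step of this process, every entry independently finds a mark with probability $p$. It then acquires three new entries and a uniform sign with probability $1/(2L)$.

The second moment of the number of entries grows by a factor of at most $1+15\lambda/k$ per step. A collision therefore has probability at most $kp^2e^{15\lambda}=O(1/k)$.

In the branching process, the four residuals that enter a triplet of rank $i$ are independent copies of a single variable $\tilde\rho_{i-1}$. Since the signs are uniform, it follows by induction that $\tilde\rho_i$ has a symmetric distribution. Let $\zeta_i=\Pr(\tilde\rho_i\ne0)$, which does not increase with $i$. The coefficient of a triplet of rank $i$ is at least $1$ with probability $(\zeta_{i-1}/2)^4$. Hence
$$\mathrm E|\tilde\rho_i|\le\mathrm E|\tilde\rho_{i-1}|-\frac\lambda k\Big(\frac{\zeta_k}2\Big)^4 .$$
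Summing over $i$ gives $\zeta_k\le2\,(\mathrm E|\tilde\rho_0|/\lambda)^{1/4}$, where $\mathrm E|\tilde\rho_0|$ is an absolute constant.

For suitable parameters, the number of deleted triplets and the number of non-zero entries of $\rho_k$ together have expectation at most $\eta N$. Some outcome of the construction then satisfies the lemma. ∎

A last lemma extends a lower bound from one value of $n$ to all larger values.

**Lemma 13** *For all $n$ we have $\ell_{n+1}\ge\ell_n^2$.*

**Proof** Let $(Y_i)$ and $(Y_i')$ be independent families of $n$ variables with linear distributions, and let $S_1,\ldots,S_n$ be independent uniform vectors of matching lengths. We take the variables $(Y_i,\,Y_i'+S_i)$, together with one new variable that consists of all $Y_i$ and all $S_i$.

A triplet over the first $n$ variables holds exactly if it holds for $(Y_i)$. With the new variable added to its conditioning set, it holds exactly if it holds for $(Y'_i)$. The new relation thus determines both given ones. ∎

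**Proof of Theorem 2** The upper bound is Proposition 4. For the lower bound, let $0<\eta<1/4$ and take $\Theta$ and $(P,Q)$ from Lemma 12, with $N\ge1/\eta$. Let $\mathcal T$ be the collection of all sets $T(v)$.

By Markov's inequality, $\rho_k$ has at most $2\eta N$ non-zero entries with probability at least $1/2$. By (6) and (1), the probability that $T(v)$ is a given set and that $\rho_k$ has a given support of size $j$ is at most $\kappa^{-N}(\kappa-1)^j$. Therefore
$$\frac12\le|\mathcal T|\,\kappa^{-N}\sum_{j\le2\eta N}\binom Nj(\kappa-1)^j\le|\mathcal T|\,\kappa^{-N}\,2^{h_2(2\eta)N}\,11^{2\eta N},$$
where $h_2$ is the binary entropy function.

The members of $\mathcal T$ have at least $2^{-\eta N}|\mathcal T|$ different intersections with $\Theta(P,Q)$. By Lemma 11 and Theorem 6, each of these is the intersection of $\Theta(P,Q)$ with a linear relation. For $n=2|D|$ we obtain
$$\ell_n^{1/2^n}\ge\kappa\cdot2^{-h_2(2\eta)-2\eta}\cdot11^{-2\eta}.$$
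By Lemma 13 the same bound holds for all larger $n$. Letting $\eta\to0$ completes the proof. ∎

We can now answer the question about concise representation.

**Corollary 14** *Any representation that distinguishes all probabilistic independence relations over $n$ finite-valued variables needs $(\log_2\kappa-o(1))\,2^n$ bits in the worst case, where $\log_2\kappa=3.532\ldots$ A length of $\lceil2^n\log_2\kappa\rceil$ bits suffices. Representing a relation $J$ by the sum of the imsets of its minimum basis $K_J$ takes at most $\lceil2^n(1+\log_2\kappa)\rceil$ bits.*

**Proof** The first two statements follow from Theorem 2. By Lemma 3, the sum determines $J$ and has norm at most $4N$. There are at most $\kappa^Nq^{-4N}=(2\kappa)^N$ integer vectors of such norm. ∎

## 6. Conclusions and Future Work

We have determined the growth constant of the number of independence relations of finite-valued variables, and with it the asymptotically optimal length of their representation. The sum of the imsets of a minimum elementary-triplet basis, taken with respect to structural implication, comes asymptotically within one bit per subset of this optimum. The constant is already attained by linear distributions over $\mathbb F_2$.

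Our distributions have very large state spaces and are not strictly positive. The corresponding counts for binary variables and for strictly positive distributions are not settled by our results. Theorem 2 also determines $p_n$ only up to a factor $2^{o(2^n)}$, and so leaves open what fraction of the structural relations is probabilistic.
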